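\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\lack}{lack}
\DeclareMathOperator{\spill}{spill}
\DeclareMathOperator{\Rep}{Repair}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\Oc}{\mathcal O}

\title{Fair Correlation Clustering with Lower and Upper\\ Ratio Bounds on Any Number of Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair correlation clustering, the nodes of a complete graph have colors and its edges are positive or negative. We seek a clustering that contradicts as few edge labels as possible and represents the colors fairly in every cluster. Ahmadi, Galhotra, Saha and Schwartz studied two variants. The first prescribes the color ratios exactly. The second, which contains the first, allows the ratio of color $1$ to color $i$ to range between $1:p_i$ and $1:q_i$. For $k$ colors and $q=\max_i q_i$, they gave an $O(q^2k^2)$-approximation for the second variant.

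We give a deterministic $19$-approximation for this variant. It violates no constraint and runs in polynomial time for any number of colors and any integer bounds.

We also prove that it is NP-hard to achieve any constant ratio below $1+2/e\approx1.736$, even when every interval runs from $1:1$ to $1:2$. This exceeds the ratios known to be achievable without fairness.
\end{abstract}

\section{Introduction}
When decisions are made cluster by cluster, it matters which demographic groups end up in each cluster. Chierichetti, Kumar, Lattanzi and Vassilvitskii~\cite{CKLV} turned this concern into balance constraints for metric clustering. Ahmadi, Galhotra, Saha and Schwartz~\cite{AGSS} and Ahmadian, Epasto, Kumar and Mahdian~\cite{AEKM} brought such constraints to correlation clustering. Here each pair of nodes is labeled positive or negative, and a clustering pays one \emph{disagreement} for every positive pair that it separates and every negative pair that it joins.

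Exact proportionality can be too rigid. If the sizes of the color classes are coprime, the only clustering it allows is a single cluster. The most general model of~\cite{AGSS} therefore gives every color an interval of permitted ratios. Later work improved the guarantees for exact proportions~\cite{CCDNN,CCDN}. To our knowledge, the best guarantee for intervals is still quadratic both in the bounds and in the number of colors.

We remove both dependences, in a slightly more general model. The nodes are partitioned into color classes $V_1,\dots,V_k$, and we are given integers $0\le p_i\le q_i$. For an integer $r\ge0$, a set $S$ is \emph{$r$-balanced} if
\[
p_i\,r\;\le\;|S\cap V_i|\;\le\;q_i\,r\qquad\text{for every color }i.
\]
A set is \emph{fair} if it is $r$-balanced for some $r$, and a clustering is fair if all its clusters are. Three choices of bounds are of particular interest.
\begin{itemize}
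\item With $p_1=q_1=1$, the ratio of color $1$ to color $i$ lies between $1:q_i$ and $1:p_i$. This covers all five approximation theorems of~\cite{AGSS}.
\item With $p_i=q_i=|V_i|/\gcd(|V_1|,\dots,|V_k|)$, every cluster has the global color distribution, whatever that distribution is.
\item With $p_i=1$ and $q_i=t$ for all $i$, no color outnumbers another by more than a factor $t$. This is known as pairwise fairness.
\end{itemize}

\subsection{Contributions \& Roadmap}
Let $OPT$ be the least number of disagreements of a fair clustering. The number of colors and the bounds are part of the input. Our main result is proved in Section~\ref{sec:lp}.

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm that, given a complete graph with positive and negative edges, colored nodes, and integer bounds $0\le p_i\le q_i$ that admit a fair clustering, returns a fair clustering with at most $19\cdot OPT$ disagreements.
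\end{theorem}

The table compares this with earlier algorithms that violate no constraint. Here $q=\max_iq_i$, and $\alpha$ is the approximation ratio for unconstrained correlation clustering.
\begin{center}
\begin{tabular}{llll}
\toprule
Constraint & Ahmadi et al.~\cite{AGSS} & Later work & Theorem~\ref{thm:main}\\
\midrule
$2$ colors, ratio $1:p$, $p\ge2$ & $O(p^2)$ & $18\alpha+17$, from~\cite{CCDNN} & $19$\\
$k$ colors, exact ratios & $O(q^2k^2)$ & $O(k^{3.81})$~\cite{CCDN} & $19$\\
$2$ colors, interval & $O(q^2)$ & -- & $19$\\
$k$ colors, intervals & $O(q^2k^2)$ & -- & $19$\\
\bottomrule
\end{tabular}
\end{center}
In the last row we quote the bound proved in~\cite{AGSS}; the statement of their Theorem~5 omits the factor $k^2$. For two colors in ratio $1:1$, the ratio $2\alpha+1$ that follows from~\cite{CCDNN} remains better than ours.

In Section~\ref{sec:warm} we first treat instances whose positive edges form disjoint cliques. The input is then itself a clustering, and the task is to make it fair while changing few pairs. This case contains most of the work.

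\begin{theorem}\label{thm:repair}
If the positive edges form disjoint cliques, a deterministic combinatorial algorithm finds, in polynomial time, a fair clustering with at most $8\cdot OPT$ disagreements.
\end{theorem}

Section~\ref{sec:box} deduces a $(9\alpha+8)$-approximation for all instances, and Section~\ref{sec:lp} sharpens this to $19$. In Section~\ref{sec:hard} we prove a lower bound for the interval model, for which~\cite{AGSS} showed NP-hardness of exact optimization.

\begin{theorem}\label{thm:hard}
For every $\varepsilon>0$, it is NP-hard to approximate fair correlation clustering within $1+2/e-\varepsilon$. This holds even if the positive edges form disjoint cliques and the ratio of color $1$ to each other color must lie between $1:2$ and $1:1$.
\end{theorem}

\section{Related Work}
Bansal, Blum and Chawla~\cite{BBC} introduced correlation clustering. Ailon, Charikar and Newman~\cite{ACN} gave a $3$-approximation by pivoting, and van Zuylen and Williamson~\cite{vZW} showed how to choose pivots deterministically. The cluster LP has since given the ratio $1.3865+\varepsilon$~\cite{GS}, and a recent preprint rounds this LP within $4/3$~\cite{Beyond}. Theorem~\ref{thm:hard} therefore makes the fair problem strictly harder to approximate, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

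The first fair algorithms~\cite{AGSS,AEKM} group the nodes into small fair sets and then cluster these sets. Ahmadian and Negahbani~\cite{AN} handle general upper bounds on color proportions, but allow the bounds to be violated. Chakraborty et al.~\cite{CCDNN} introduced \emph{closest fair clustering}, which is the problem of Theorem~\ref{thm:repair} with exact proportions. For two colors they solve ratio $1:1$ optimally, and obtain factor $17$ for ratio $1:p$ and factor $33$ for arbitrary ratios. The paper~\cite{CCDN} obtains $O(k^{3.81})$ for $k$ colors and transfers this to correlation clustering by the argument recalled in Section~\ref{sec:box}.

The closest work in technique is Vakilian's algorithm for pairwise fair median clustering~\cite{Vak}, which repairs an unfair assignment on a tree metric. We borrow two ideas from it. The first is to describe what a set of clusters can hold by one additive integer, and to choose these integers by dynamic programming. The second is to clamp the color counts to the resulting intervals and then distribute the imbalance. In our problem, however, moving a node has no fixed price: the price depends on the final size of the receiving cluster, which depends on all colors together. Lemma~\ref{lem:upper} shows that one integer still suffices to control this cost, and Lemma~\ref{lem:lower} compares the resulting bound with the optimum.

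Section~\ref{sec:lp} combines deterministic pivoting with the round-or-cut method of Carr et al.~\cite{CFLP}, which has been used for correlation clustering before~\cite{CLLN}. The counting in Section~\ref{sec:hard} is in the spirit of the $1+2/e$ hardness of metric median clustering~\cite{JMS}.

\section{Preliminaries}
Let $V$ be the node set and $n=|V|\ge1$. We write $\cost(\F)$ for the number of disagreements of a clustering $\F$. We write $\dist(\D,\F)$ for the number of pairs that are together in exactly one of the clusterings $\D$ and $\F$. Comparing pair by pair gives
\begin{equation}\label{eq:tri}
\cost(\F)\le\cost(\D)+\dist(\D,\F),\qquad \dist(\D,\F)\le\cost(\D)+\cost(\F).
\end{equation}
The vector of color counts of a set $S$ is $\#S$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $x_+=\max(x,0)$ is taken coordinatewise. Empty clusters are discarded.

A disjoint union of an $r$-balanced set and an $r'$-balanced set is $(r+r')$-balanced. So a fair clustering exists exactly when $V$ is fair, which we assume. A nonempty fair set $S$ is $r$-balanced for some $1\le r\le|S|$. Indeed, a larger $r$ forces all $p_i=0$, and then $r=|S|$ works too.

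To \emph{deal} an $r$-balanced set $S$, where $r\ge1$, we list its nodes color by color and distribute them cyclically among $r$ parts.

\begin{lemma}\label{lem:deal}
After dealing, each part is $1$-balanced, and at most $\sum_{u=0}^{|S|-1}u/r$ pairs lie in a common part.
\end{lemma}
\begin{proof}
Each part receives $|S\cap V_i|/r$ nodes of color $i$, rounded up or down. This lies between the integers $p_i$ and $q_i$. The node in position $u\ge0$ joins $\lfloor u/r\rfloor$ earlier nodes.
\end{proof}

\section{Warmup: Disjoint Positive Cliques}\label{sec:warm}
Let $\D=\{D_1,\dots,D_m\}$ be the cliques, including singletons, so that $\cost(\F)=\dist(\D,\F)$. Add an empty set $D_0$, from which new clusters can be grown. Let $s_j=|D_j|$, ordered so that $0=s_0<s_1\le\dots\le s_m$. Put $d_j=\#D_j$ and $N_j=d_0+\dots+d_j$. For real $\tau\ge0$, let $J=J(\tau)$ be the largest index with $s_J\le\tau$.

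A \emph{plan} is a sequence $r=(r_0,\dots,r_m)$ of nonnegative integers, with prefix sums $R_j=r_0+\dots+r_j$, such that $R_m\le n$ and $V$ is $R_m$-balanced. The algorithm turns each $D_j$ into an $r_j$-balanced set $X_j$. The closest count vector that such a set can have is $b_j$, where $b_{ji}$ is the point of $[p_ir_j,q_ir_j]$ nearest to $d_{ji}$.

For $x\in\mathbb Z^k$ and $R\ge0$, define
\begin{align*}
\lack(x,R)&=\sum_i(p_iR-x_i)_+,\\
\spill_\tau(x,R)&=\max\Big\{\sum_i(x_i-q_iR)_+,\ \sum_i\max(x_i,p_iR)-\tau R\Big\}.
\end{align*}
Informally, we try to pack nodes with counts $x$ into $R$ sets that are $1$-balanced and have size at most $\tau$. Then $\lack$ counts the missing nodes and $\spill$ counts those that do not fit. Directly from the definitions,
\begin{equation}\label{eq:lip}
\begin{aligned}
\lack(x,R)&\le\lack(x',R)+\|(x'-x)_+\|,\\
\spill_\tau(x,R)&\le\spill_\tau(x',R)+\|(x-x')_+\|.
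\end{aligned}
\end{equation}
The \emph{price} of a plan is
\[
\Phi(r)=\frac83\sum_js_j\|d_j-b_j\|+\int_0^\infty\Big(\lack(N_J,R_J)+\frac53\spill_\tau(N_J,R_J)\Big)\,d\tau .
\]

To account for the nodes that join $X_j$, we give each $j$ with $r_j\ge1$ a sequence of \emph{seats} $(j,u)$, $u=0,1,2,\dots$. The \emph{level} of a seat is
\[
\ell_j(u)=\max(s_j,\,u/r_j).
\]
The plan forces $f_j=\|(b_j-d_j)_+\|$ nodes to join $X_j$, and the first $f_j$ seats are reserved for them. If $r_j=0$, there are no seats, $b_j=0$ and $f_j=0$.

\begin{algorithm}[ht]
\caption{$\Rep(\D)$}\label{alg}
\begin{algorithmic}[1]
\STATE Find a plan $r$ of least price. Set $y_j\leftarrow b_j$ for all $j$, and $\Delta\leftarrow\#V-\sum_jb_j$.
\STATE For each color $i$ with $\Delta_i<0$, go through $j=0,1,\dots,m$ and lower $y_{ji}$ as far as $p_ir_j$, stopping once the total decrease is $-\Delta_i$.
\STATE Build a flow network. For each color $i$ with $\Delta_i>0$, it has an arc of capacity $\Delta_i$ from the source to $i$, and an arc of capacity $q_ir_j-b_{ji}$ from $i$ to each index $j$. Each $j$ has an arc to the sink, initially of capacity $0$.
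\STATE Process the seats $(j,u)$ with $f_j\le u<f_j+n$ by nondecreasing level. For each seat, raise the capacity of the sink arc of $j$ by one, and augment by one unit along a simple path if possible. At the end, add the flow on each arc $(i,j)$ to $y_{ji}$.
\STATE Partition $V$ into sets $X_j$ with $\#X_j=y_j$, where $X_j$ keeps $\min(d_{ji},y_{ji})$ nodes of each color $i$ from $D_j$.
\STATE Output $X_j$ as one cluster if $|X_j\setminus D_j|\le s_j$. Otherwise deal it into $r_j$ clusters.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:feas}
Algorithm~\ref{alg} runs in polynomial time and returns a fair clustering.
\end{lemma}
\begin{proof}
Put $s_{m+1}=\infty$. On $[s_j,s_{j+1})$, the integrand of $\Phi$ is a function of $\tau$ with at most two linear pieces, determined by $j$ and $R_j$. On the last interval it equals $\frac53(n-\tau R_m)_+$ with $R_m\ge1$, so the integral is finite. Hence $\Phi$ is a sum of explicitly computable rational terms, each depending only on $(j,r_j)$ or on $(j,R_j)$. Step~1 is thus a shortest path computation over the $O(n^2)$ states $(j,R_j)$.

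Since $V$ is $R_m$-balanced, we have $\sum_j(b_{ji}-p_ir_j)\ge-\Delta_i$ and $\sum_j(q_ir_j-b_{ji})\ge\Delta_i$. The first inequality lets Step~2 finish. In Step~4 the flow is maximum after each seat. Its value never exceeds $n$, so the final sink capacities do not restrict it. By the second inequality, it saturates all source arcs in the end.

Therefore $\sum_jy_j=\#V$ and $p_ir_j\le y_{ji}\le q_ir_j$. So Step~5 is possible and each $X_j$ is $r_j$-balanced. By Lemma~\ref{lem:deal}, the output is fair.
\end{proof}

\subsection{Analysis}
Let $\F=\Rep(\D)$, $o_j=|D_j\setminus X_j|$ and $a_j=|X_j\setminus D_j|$. We first charge the disagreements to departing nodes and to seats. We then bound these charges by the price of the plan. Finally we show that some plan is cheap.

\begin{lemma}\label{lem:seats}
$\displaystyle\dist(\D,\F)\le\sum_js_jo_j+\frac53\sum_j\sum_{u=0}^{a_j-1}\ell_j(u)$.
\end{lemma}
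\begin{proof}
At most $s_jo_j$ pairs of $D_j$ contain a node outside $X_j$. Every other disagreement lies inside some $X_j$. Fix $j$ with $a_j>0$ and drop the subscript. If $X$ remains one cluster, each disagreement inside it involves a newcomer, so there are at most $\sum_{u<a}(s+u)$ of them.

\textbf{Case 1:} $a\le s$. The set remains one cluster, and $\sum_{u<a}(s+u)\le\frac32sa\le\frac32\sum_{u<a}\ell(u)$.

\textbf{Case 2:} $a>s$ and $r=1$. Again $X$ remains one cluster. Consider $\sum_{u<a}\big(\frac53\ell(u)-s-u\big)$. The terms with $u<s$ add up to $s^2/6+s/2$. Each later term equals $\frac23u-s$, and the negative ones have total absolute value at most
\[
\frac s3+\int_s^{3s/2}\Big(s-\frac23u\Big)\,du=\frac s3+\frac{s^2}{12}.
\]
So the sum is nonnegative.

\textbf{Case 3:} $a>s$ and $r\ge2$. Dealing separates at most $s^2/2$ pairs of $D$. By Lemma~\ref{lem:deal}, it joins at most $\sum_{u<s+a}u/r$ pairs. The total is at most
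\[
\frac{s^2}2+s^2+\sum_{u=s}^{a-1}\frac{s+u}r\le\frac32\sum_{u<a}\ell(u),
\]
because $\ell(u)\ge s$ and $(s+u)/r\le s/2+u/r\le\frac32\ell(u)$.
\end{proof}

\begin{lemma}\label{lem:upper}
$\dist(\D,\F)\le\Phi(r)$.
\end{lemma}
\begin{proof}
Fix $\tau\ge0$ and write $R=R_J$. Let $g_j=\|(d_j-b_j)_+\|$, so that $f_j+g_j=\|d_j-b_j\|$, and let
\[
x=\Delta+\sum_{j\le J}b_j=N_J+\sum_{j>J}(d_j-b_j).
\]

\emph{Departures.} Step~2 exhausts the indices $j\le J$ first. In color $i$, it therefore lowers the indices $j>J$ by a total of
\[
\Big(-\Delta_i-\sum_{j\le J}(b_{ji}-p_ir_j)\Big)_+=(p_iR-x_i)_+ .
\]
With~\eqref{eq:lip}, this gives
\begin{equation}\label{eq:out}
\sum_{j>J}o_j\le\sum_{j>J}g_j+\lack(x,R)\le\sum_{j>J}\|d_j-b_j\|+\lack(N_J,R).
\end{equation}

\emph{Arrivals.} Let $H(\tau)$ be the number of seats $(j,u)$ with $u<a_j$ and level above $\tau$. Let $\lambda_j$ be the number of all seats of $j$ with level at most $\tau$. Then $\lambda_j=0$ for $j>J$, and $\lambda_j\ge\tau r_j$ for $j\le J$.

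Let $z_j$ be the final flow on the sink arc of $j$. Let $z'_j$ be this flow once Step~4 has processed its seats of level at most $\tau$. A simple augmenting path never lowers the flow on a sink arc, so $z_j\ge z'_j$. Also $z'_j\le(\lambda_j-f_j)_+$ and $a_j\le f_j+z_j$. Hence
\[
H(\tau)\le\sum_j(f_j+z_j-\lambda_j)_+\le\sum_j(f_j-\lambda_j)_++\sum_j(z_j-z'_j).
\]
The flow $z'$ is maximum for the sink capacities $(\lambda_j-f_j)_+$, since truncating these at $n$ does not change the maximum. By the max-flow min-cut theorem, there is a set $I$ of colors with $\Delta_i>0$ such that
\[
\sum_j(z_j-z'_j)=\sum_{i\in I}\Delta_i-\sum_{j\le J}\min\{U_j,(\lambda_j-f_j)_+\},
\quad\text{where }U_j=\sum_{i\in I}(q_ir_j-b_{ji}).
\]
As $U_j\ge0$, we have $\min\{U_j,(\lambda_j-f_j)_+\}-(f_j-\lambda_j)_+=\min\{U_j,\lambda_j-f_j\}$. Therefore
\[
H(\tau)\le\sum_{j>J}f_j+\sum_{i\in I}\Delta_i-\sum_{j\le J}\min\{U_j,\lambda_j-f_j\}.
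\]

We now remove the dependence on the individual $r_j$. Put
\[
h=\sum_{i\in I}q_i+\sum_{i\notin I}p_i,\qquad B_j=\sum_{i\in I}b_{ji}+\sum_{i\notin I}p_ir_j .
\]
Then $U_j=hr_j-B_j$. Moreover $f_j\le\sum_ip_ir_j\le B_j$, so $\lambda_j-f_j\ge\tau r_j-B_j$ for $j\le J$. Each minimum is thus at least $\min(h,\tau)r_j-B_j$, and
\[
H(\tau)\le\sum_{j>J}f_j+\Big[\sum_{i\in I}x_i+\sum_{i\notin I}p_iR-\min(h,\tau)R\Big].
\]
If $h\le\tau$, the bracket equals $\sum_{i\in I}(x_i-q_iR)$. Otherwise it is at most $\sum_i\max(x_i,p_iR)-\tau R$. In both cases it is at most $\spill_\tau(x,R)$. By~\eqref{eq:lip},
\begin{equation}\label{eq:in}
H(\tau)\le\sum_{j>J}\|d_j-b_j\|+\spill_\tau(N_J,R).
\end{equation}

Finally, $j>J(\tau)$ holds exactly when $\tau<s_j$. So the bound of Lemma~\ref{lem:seats} equals $\int_0^\infty\big(\sum_{j>J}o_j+\frac53H(\tau)\big)d\tau$. By~\eqref{eq:out} and~\eqref{eq:in}, this is at most $\Phi(r)$.
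\end{proof}

\begin{lemma}\label{lem:lower}
For every fair clustering $\Oc$ there is a plan $r$ with $\Phi(r)\le8\dist(\D,\Oc)$.
\end{lemma}
\begin{proof}
We will give each $O\in\Oc$ a \emph{host} among $D_0,\dots,D_m$. Several clusters may share a host. Choose $1\le\rho(O)\le|O|$ such that $O$ is $\rho(O)$-balanced. Let $Y_j$ be the union of the clusters hosted by $D_j$, and let $r_j$ be the sum of their values $\rho(O)$. Then $r$ is a plan and $Y_j$ is $r_j$-balanced.

For a node $v$, let $\sigma(v)$ be the size of its cluster in $\D$, and let $\sigma'(v)$ be the size of the host of its cluster in $\Oc$. Call $v$ \emph{moved} if it does not belong to that host. By the choice of $b_j$, we have $\|d_j-b_j\|\le|D_j\triangle Y_j|$, so
\[
\sum_js_j\|d_j-b_j\|\le\sum_{v\text{ moved}}\big(\sigma(v)+\sigma'(v)\big).
\]
The set $Y=Y_0\cup\dots\cup Y_J$ is $R_J$-balanced. So $\lack(\#Y,R_J)=0$ and $\spill_\tau(\#Y,R_J)=(|Y|-\tau R_J)_+$. By~\eqref{eq:lip} and $\rho(O)\ge1$,
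\begin{align*}
\lack(N_J,R_J)&\le|\{v:\sigma'(v)\le\tau<\sigma(v)\}|,\\
\spill_\tau(N_J,R_J)&\le|\{v:\sigma(v)\le\tau<\sigma'(v)\}|+\sum_{O\in\Oc,\ O\subseteq Y}(|O|-\tau)_+ .
\end{align*}
Integrating shows that the following charges pay for $\Phi(r)$. Each moved node is charged
\begin{align*}
w(\sigma,\sigma')&=\tfrac83(\sigma+\sigma')+(\sigma-\sigma')_++\tfrac53(\sigma'-\sigma)_+\\
&=\max\big\{\tfrac{11}3\sigma+\tfrac53\sigma',\ \sigma+\tfrac{13}3\sigma'\big\},
\end{align*}
where the first expression attains the maximum if $\sigma\ge\sigma'$ and the second if $\sigma\le\sigma'$. In addition, a cluster of size $t$ with a host of size $\sigma'$ is charged $\frac56(t-\sigma')_+^2$.

Fix $O\in\Oc$ and let $t=|O|$. Its nonempty intersections with clusters of $\D$ are its \emph{pieces}. Let their sizes be $c_1\ge c_2\ge\cdots$, and let $\sigma_l\ge c_l$ be the size of the cluster of $\D$ that contains piece $l$. A node of piece $l$ lies in $\sigma_l+t-2c_l$ pairs counted by $\dist(\D,\Oc)$. It therefore suffices to choose a host for which the charges to $O$ and its nodes are within the budget
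\[
4\sum_lc_l(\sigma_l+t-2c_l).
\]
Charges and budget are homogeneous of degree two, so we scale to $t=1$. With $Q=\sum_lc_l^2$, the budget is $4\sum_lc_l\sigma_l+4-8Q$.

\textbf{Case 1:} $Q\le0.41$. Take $D_0$ as host. The charge is $\frac{11}3\sum_lc_l\sigma_l+\frac56$. Since $\sum_lc_l\sigma_l\ge Q$, the budget exceeds it by at least $\frac{19}6-\frac{23}3Q>0$.

\textbf{Case 2:} $c_1\ge0.52$. Take the cluster containing piece $1$ as host, and put $a=1-c_1$. For $l\ge2$,
\[
w(\sigma_l,\sigma_1)\le c_l+\tfrac{13}3c_1+\tfrac{11}3(\sigma_l-c_l)+\tfrac{13}3(\sigma_1-c_1).
\]
Write the budget as $4\sum_lc_l(\sigma_l-c_l)+4(1-Q)$. Its first part pays for the last two terms, summed over the moved nodes, because $\frac{13}3a\le4c_1$. The remaining charge is at most
\[
a^2+\tfrac{13}3c_1a+\tfrac56a^2\le8c_1a\le4(1-Q).
\]

\textbf{Case 3:} $Q>0.41$ and $c_1<0.52$. Then $c_1\ge Q>0.41$. Put $z=1-c_1-c_2$. We first show that $c_2>\frac13$ and $z<\frac17$.

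The convex function $\psi(v)=v^2+(\frac23-v)^2+\frac19$ equals $\frac{179}{441}<0.41$ at both $\frac17$ and $\frac{11}{21}$. Hence $\psi<0.41$ on $[\frac17,0.52]$. If $c_2\le\frac13$, the pieces after the first have size at most $\frac13$ each and total size $1-c_1\in[\frac13,\frac23]$. Convexity then gives $Q\le\psi(c_1)<0.41$, a contradiction. So $c_1,c_2>\frac13$ and $z<\frac13$. It follows that $Q\le c_1^2+c_2^2+z^2\le\psi(z)$, which forces $z<\frac17$.

Of the two clusters containing pieces $1$ and $2$, take the smaller as host. Let $\sigma$ be its size, $x$ the size of its piece, and $y$ the size of the other piece. Nodes of the other piece move to a host no larger than their own cluster, so the first expression for $w$ applies to them. For the remaining moved nodes, use $w(\sigma_l,\sigma)\le\frac{11}3\sigma_l+\frac{13}3\sigma$. The budget minus the charge is then at least
\[
\sigma\big(4x-\tfrac43y-\tfrac{13}3z\big)+4-8Q-\tfrac56(y+z)^2 .
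\]
The coefficient of $\sigma$ is positive, since $x>\frac13$, $y<0.52$ and $z<\frac17$. Using $\sigma\ge x$, $Q\le x^2+y^2+z^2$ and $4=4(x+y+z)^2$, the expression is at least
\[
\tfrac16\big[\,y(40x+38z-29y)+z(22x-29z)\,\big].
\]
This is nonnegative, because $40x+38z\ge38(1-y)>18>29y$ and $22x>7>29z$.
\end{proof}

Step~1 chooses a cheapest plan, so Lemmas~\ref{lem:upper} and~\ref{lem:lower} give
\begin{equation}\label{eq:eight}
\dist(\D,\Rep(\D))\le8\dist(\D,\Oc)\qquad\text{for every fair clustering }\Oc.
\end{equation}
Together with Lemma~\ref{lem:feas}, this proves Theorem~\ref{thm:repair}.

\section{Generalization}
We now allow arbitrary edge labels. Let $\Oc$ be an optimal fair clustering.

\subsection{Repairing an Unconstrained Solution}\label{sec:box}
As in~\cite{CCDN}, we can run an $\alpha$-approximation that ignores the colors and repair its output $\D$. By~\eqref{eq:tri} and~\eqref{eq:eight},
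\[
\cost(\Rep(\D))\le\cost(\D)+8\dist(\D,\Oc)\le(9\alpha+8)\cdot OPT.
\]
To reach $19$, we choose $\D$ with both terms of the middle expression in mind.

\subsection{Approximation Ratio 19}\label{sec:lp}
A \emph{fractional clustering} assigns a value $\xi_{uv}\in[0,1]$ to every pair and satisfies the triangle inequalities. An ordinary clustering is represented by $0$ inside clusters and $1$ between them. Put $L_{uv}=\xi_{uv}$ for a positive pair and $L_{uv}=1-\xi_{uv}$ for a negative pair, and let $L(\xi)=\sum_{uv}L_{uv}$. Extend the distance linearly:
\[
\dist(\D,\xi)=\sum_{uv\text{ together in }\D}\xi_{uv}+\sum_{uv\text{ apart in }\D}(1-\xi_{uv}).
\]

\begin{lemma}\label{lem:pivot}
Given a fractional clustering $\xi$, we can find in polynomial time a clustering $\D$ with $\cost(\D)+8\dist(\D,\xi)\le19L(\xi)$.
\end{lemma}
\begin{proof}
Call $uv$ \emph{short} if $\xi_{uv}<\frac12$ and \emph{long} otherwise. Let $\mu_{uv}=\min(\xi_{uv},1-\xi_{uv})\le L_{uv}$. Repeatedly choose a pivot among the remaining nodes, and remove it as one cluster together with the remaining nodes that form a short pair with it. This settles all remaining pairs that meet the cluster. We bound what each settled pair contributes to $\cost(\D)+8\dist(\D,\xi)$.

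\textbf{Case 1:} $uv$ is short and joined, or long and separated. If it is a disagreement, then $L_{uv}\ge\frac12$. So it contributes at most $2L_{uv}+8\mu_{uv}\le10L_{uv}$.

\textbf{Case 2:} $uv$ is short and separated, or long and joined. It contributes at most $9-8\mu_{uv}$. This case occurs exactly when $u$, $v$ and the pivot form a triangle with two short sides and one long side. By the triangle inequality, the values $\mu$ on such a triangle sum to at least $1$. Its three bounds $9-8\mu$ therefore sum to at most $19$, which is at most $19$ times the sum of its values $L$.

Summing over all such triangles among the remaining nodes is the same as summing over all possible pivots and their Case~2 pairs. So for some pivot, the Case~2 pairs contribute at most $19$ times the sum of their values $L$. We choose such a pivot in every round.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
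Fix the tie-breaking in $\Rep$. For an integer $B$, let $P_B$ be the polytope of fractional clusterings $\xi$ with $L(\xi)\le B$ and
\begin{equation}\label{eq:cut}
\dist(\D,\Rep(\D))\le8\dist(\D,\xi)\qquad\text{for every clustering }\D.
\end{equation}
By~\eqref{eq:eight}, $P_B$ contains $\Oc$ whenever $B\ge OPT$. We use the ellipsoid method in the following form~\cite[Theorem~6.4.1]{GLS}. Given a separation oracle for a polyhedron whose inequalities have polynomial encoding length, it finds a point of the polyhedron or reports that there is none, in oracle-polynomial time.

We answer a query $\xi$ as follows. If $\xi$ is not a fractional clustering with $L(\xi)\le B$, return a violated inequality. Otherwise compute $\D$ by Lemma~\ref{lem:pivot}, and return its inequality~\eqref{eq:cut} if that is violated. If it is satisfied, stop and output the fair clustering $\Rep(\D)$. In that event,
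\[
\cost(\Rep(\D))\le\cost(\D)+8\dist(\D,\xi)\le19B.
\]
Until we stop, every answer is a correct separation answer for $P_B$. If the method returns a point of $P_B$, we treat it as one more query, on which we necessarily stop. So each run either outputs a fair clustering of cost at most $19B$ or shows that $P_B$ is empty. Trying $B=0,1,\dots,\binom n2$ in order, we succeed at some $B\le OPT$.
\end{proof}

\subsection{Hardness}\label{sec:hard}
We use Feige's theorem on maximum coverage~\cite[Theorem~5.3 and its proof]{Feige}. The input is a universe of $N$ elements, an integer $\kappa$, and subsets $A_1,\dots,A_M$ of size $h=N/\kappa$ each. For every $\varepsilon>0$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item \emph{Yes:} some $\kappa$ of the sets partition the universe.
\item \emph{No:} any $\kappa$ of the sets cover at most $(1-1/e+\varepsilon)N$ elements.
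\end{itemize}
Let $\varepsilon<\frac14$. We may assume $\kappa\ge8$, since smaller cases can be solved by enumeration. By replacing every element with the same number of copies, we may also assume $\kappa\le\varepsilon N$.

Nodes of color $1$ are called \emph{anchors}, and $p_1=q_1=1$. Every element $u$ has a further color of its own, with $p_u=1$ and $q_u=2$. Let $K=\lceil4/\varepsilon\rceil$. For each set $A_j$, create a positive clique $D_j$ with $K$ anchors, $K$ nodes of each color $u\in A_j$, and $K+1$ nodes of each element color $u\notin A_j$. These cliques have a common size $s\ge4N/\varepsilon$. Add $\kappa$ \emph{loose} anchors and one loose node of every element color. All other edges are negative.

In a Yes instance, give each of the $\kappa$ chosen cliques $D_j$ one loose anchor and the loose nodes with colors in $A_j$. This clustering is fair, and its cost is at most
\[
(N+\kappa)s+(N+\kappa)^2\le(1+2\varepsilon)Ns.
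\]
In particular, if the whole node set is not fair, we can answer No at once.

In a No instance, consider a fair clustering of cost at most $2Ns$. Let the \emph{core} of $D_j$ be its largest intersection with a cluster, and call that cluster $O_j$. If the core misses $o$ nodes of $D_j$, then at least $so/2$ pairs of $D_j$ are separated. So $o\le4N\le\varepsilon s$. The clusters $O_j$ are distinct, since joining two cores would cost at least $(1-\varepsilon)^2s^2>2Ns$. A node of $O_j\triangle D_j$ lies in no core and disagrees with every node in the core of $D_j$. The cost is therefore at least
\begin{equation}\label{eq:hard}
(1-\varepsilon)s\sum_u(\mathrm{in}_u+\mathrm{out}_u),
\end{equation}
where $u$ ranges over the elements, and $\mathrm{in}_u$ and $\mathrm{out}_u$ count the nodes of color $u$ in $\bigcup_j(O_j\setminus D_j)$ and $\bigcup_j(D_j\setminus O_j)$, respectively.

Let $g$ be the number of anchors outside all $O_j$. Put $t_j=(|O_j\cap V_1|-K)_+$ and $T=\sum_jt_j\ge\kappa-g$. Let $x_u=\sum_{j:u\in A_j}t_j$, so that $\sum_ux_u=hT$. Fairness of the clusters $O_j$ gives $\mathrm{in}_u\ge x_u$. Fairness of the other clusters gives
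\[
g\le1+\mathrm{out}_u-\mathrm{in}_u\le2g.
\]

\textbf{Case 1:} $g\ge1$. Then $\mathrm{in}_u+\mathrm{out}_u\ge2x_u+g-1$. The sum in~\eqref{eq:hard} is at least
\[
2h(\kappa-g)+N(g-1)=2N-2h+(g-1)(N-2h)\ge\tfrac74N>(1+2/e)N.
\]

\textbf{Case 2:} $g=0$. Then $\mathrm{in}_u=1+\mathrm{out}_u$. So $\mathrm{in}_u+\mathrm{out}_u\ge2x_u-1$, and this bound improves by $2$ when $x_u=0$. We have $T\ge\kappa$, and at most $T$ sets have $t_j>0$. Hence at least $(1/e-\varepsilon)N-h(T-\kappa)$ elements have $x_u=0$. The sum in~\eqref{eq:hard} is at least
\[
2hT-N+2(1/e-\varepsilon)N-2h(T-\kappa)=(1+2/e-2\varepsilon)N.
\]

Every fair clustering of a No instance thus costs at least $(1-\varepsilon)(1+2/e-2\varepsilon)Ns$. The ratio of this to $(1+2\varepsilon)Ns$ tends to $1+2/e$ as $\varepsilon\to0$, which proves Theorem~\ref{thm:hard}.

\section{Conclusions}
With integer lower and upper ratio bounds on any number of colors, the best polynomial-time approximation ratio for fair correlation clustering lies between $1+2/e$ and $19$, unless $\mathrm P=\mathrm{NP}$. Closing this gap is the main open question. Our algorithm uses the integrality of the bounds, and our reduction uses an unbounded number of colors. It would be interesting to know how far either requirement can be relaxed.

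\end{document}
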